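\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\title{Forgiveness in a Group Public Goods Game\\ with Position Uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a public goods game in which $b$ groups of $n$ players move in sequence and each player, uncertain of her position, sees the total contribution of the $m$ preceding groups. Anwar, Bruno and SenGupta state that for $m=1<n$ and a high rate of return $r$ there are two mixed equilibria in which defections may be forgiven, and they ask whether mixed equilibria exist for $m>1$. We prove that, whenever $mn\ge2$ and $b\ge m+2$, there is a threshold $r^\sharp<nb$ such that every $r\in(r^\sharp,nb)$ admits a continuum of forgiving sequential equilibria. For $n\ge2$ and $b>3m+3$ the threshold is at most $2eb/(b-3m-3)$, whereas the earlier profiles need $r\ge b^{1-1/n}/2$. For $m=1$ and fixed $n\ge3$ we lower it to $2+o(1)$ as $b\to\infty$, which is optimal. Our players respond to the number of defections they see. For $m=1<n$ this is necessary: the earlier profiles ignore that number, and no Kreps--Wilson consistent beliefs support them.

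\medskip
\noindent\textbf{Keywords}: Public Goods, Position Uncertainty, Groups, Forgiveness, Sequential Equilibrium.

\noindent\textbf{JEL Codes}: C72, D82, H41
\end{abstract}

\section{Introduction}

Self-interested players may fund a public good in full if they move in sequence without knowing their positions, because each hopes to influence those who follow (Gallice and Monz\'on, 2019). The simplest equilibrium of this kind is unforgiving: one missed contribution ends all further giving. In a fundraising campaign that approaches donors in batches, one would like giving to be able to survive such a lapse. We ask when this is compatible with equilibrium.

We work in the model of Anwar, Bruno and SenGupta (2022), henceforth ABS. There are $b$ groups of size $n$, players see the total contribution of the last $m$ groups, and the rate of return is $r<nb$. The main theorem of ABS (their Theorem 2) concerns $m=1<n$. It states that for $r$ above a threshold there are two equilibria in which a player who sees any defection contributes with a fixed probability $\gamma\in(0,1)$. The same statement appears in Anwar, Bruno, Foucart and SenGupta (2025, Proposition 2). For $m>1$ both papers obtain only the unforgiving equilibrium, and ABS close by asking whether a mixed one exists.

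We improve on this in three ways. (i) We construct forgiving mixed equilibria whenever $mn\ge2$, $b\ge m+2$ and $r$ exceeds a threshold below $nb$, and we find a continuum of them (Theorem~\ref{thm:main}). This answers the question of ABS, including the case $n=1$ of Gallice and Monz\'on. (ii) For $n\ge2$ and $b>3m+3$ our threshold is at most $2eb/(b-3m-3)$. This bound tends to $2e$ as $b/m$ grows, whatever the group size, while the threshold of ABS is at least $b^{1-1/n}/2$. (iii) For $m=1$ and $n\ge3$, every $r>2$ admits forgiveness once $b$ is large (Theorem~\ref{thm:sharp}). No $r\le2$ admits full contribution at all.

We also correct the earlier statement. Its proof gives a player the same belief about her position after every sample that contains a defection. But she sees how many defections occurred, and many defections suggest a late position. As a result she cannot be indifferent at all of these samples (Proposition~\ref{prop:flat}). Our profiles let forgiveness depend on the count, which restores consistency and also produces the lower threshold.

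The use of position uncertainty to resolve social dilemmas goes back to Nishihara (1997). Forgiving equilibria are due to Gallice and Monz\'on (2019), who obtain one for $n=m=1$ and $3-3/(b+1)<r<b$. Anwar and Georgalos (2024) test that model experimentally. The idea that a group member forgives because she may be pivotal, and the method of solving her indifference condition by continuity, come from ABS; see also Palfrey and Rosenthal (1984) on pivotal contributors.

Section 2 sets out the model, Section 3 states the results, and Section 4 lists their limits. The longer proofs are in the Appendix.

\section{The Model for Groups}

Nature divides $N=nb$ players uniformly at random into Groups $1,\dots,b$, each of size $n$. The groups move in this order, and nobody is told the index of her group. Members of a group choose simultaneously between contributing one unit ($C$) and defecting ($D$). If $G_{-i}$ other players contribute, Player $i$ receives
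\[
u_i(C,G_{-i})=\frac rN(G_{-i}+1)-1,\qquad u_i(D,G_{-i})=\frac rN G_{-i},\qquad 1<r<N.
\]
With $g_k$ the number of contributors in Group $k$, a member of Group $t$ observes only
\[
\zeta=\Big(\min\{m,t-1\},\ \sum_{k=\max\{1,t-m\}}^{t-1}g_k\Big).
\]
A sample is \emph{full} if it covers $m$ groups, \emph{short} otherwise, and \emph{clean} if it contains no defection. A short sample reveals the player's position. We assume $b\ge m+2$ throughout.

A strategy gives a probability $\sigma(C\mid\zeta)$ for every sample. As in ABS, the solution concept is sequential equilibrium (Kreps and Wilson, 1982). Beliefs must therefore be limits of the Bayesian beliefs of completely mixed profiles that converge to the given one. We speak of \emph{equal trembles} if every prescribed pure action fails with the same probability along this sequence.

A player's \emph{gain} is the expected increase in total contributions, her own included, when she switches from $D$ to $C$. Each player moves once, so $C$ is optimal exactly when the gain is at least $N/r$, and $D$ exactly when it is at most $N/r$. Note that $N/r>1$.

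A symmetric profile is \emph{forgiving} if it prescribes $C$ at every clean sample and has
\[
\gamma:=\sigma\big(C\mid(m,mn-1)\big)\in(0,1).
\]
Everybody then contributes on the path of play. After a lone defection in a Group $t\ge m$, all later players contribute with probability at least $\gamma^{mn}$. The mixed profiles of ABS are forgiving in this sense.

\section{Results}

We begin with a benchmark. Anwar et al.\ (2025) show that the following condition suffices for the unforgiving equilibrium when $mn\ge2$. Their calculation also shows that it is necessary.

\begin{proposition}\label{prop:lower}
Let $mn\ge2$. If everybody contributes on the path of an equilibrium, then
\[
r\ge\frac{2N}{N-n(m+1)+2}>2 .
\]
\end{proposition}

\begin{proof}
A player with a full clean sample is equally likely to be in any of Groups $m+1,\dots,b$. She can affect only later groups, so $N/r\le1+n(b-m-1)/2$.
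\end{proof}

\subsection{Symmetric groups with any sample size}

Consider the profile that may forgive one defection but never two:
\begin{equation}\label{eq:profile}
\sigma^\gamma(C\mid\zeta)=
\begin{cases}
1,&\zeta\text{ is clean},\\
\gamma,&\zeta=(m,mn-1),\\
0,&\text{otherwise}.
\end{cases}
\end{equation}
When $n=1$ we make one amendment. A player with a short sample containing exactly one defection believes that her immediate predecessor defected, and takes a pure best reply. These replies are defined backwards, from position $m$ to position $2$.

\begin{theorem}[Mixed strategies with $mn\ge2$]\label{thm:main}
Let $mn\ge2$ and $b\ge m+2$. There is $r^\sharp<N$ such that, for every $r\in(r^\sharp,N)$, the forgiving profile $\sigma^\gamma$ is part of a sequential equilibrium for all $\gamma$ in a nonempty open interval. If $n\ge2$, one of these equilibria is supported by equal trembles. If $b>3m+3$, then
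\[
r^\sharp\le\frac{2eAb}{b-3m-3},\qquad\text{where }A=\begin{cases}1,&n\ge2,\\ m,&n=1.\end{cases}
\]
\end{theorem}

For $n\ge2$ and $b/m\to\infty$, this is within a factor $e+o(1)$ of the bound in Proposition~\ref{prop:lower}. The threshold stays bounded because a second defection in the sample ends contributions for good. A player who sees one defection therefore has a fixed chance of deciding the whole remaining sequence, and her gain is of order $N$. The interval arises because trembles in Group $m$ may be slightly more or less likely than later ones.

\subsection{Symmetric groups with sample size $m=1$}

In the setting of the main theorem of ABS, and for groups of at least three, the factor $e$ can be removed.

\begin{theorem}[The optimal threshold with $m=1$]\label{thm:sharp}
Let $m=1$, $n\ge3$ and $\delta>0$. There is $b_0=b_0(n,\delta)$ such that, for all $b\ge b_0$ and all $r\in[2+\delta,N)$, a continuum of distinct forgiving profiles are part of sequential equilibria. For $r\le2$ there is none.
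\end{theorem}

Near $r=2$ recovery must be rare, yet a player who forgives must be almost surely pivotal. We reconcile the two by letting a lone contributor restore cooperation. After a defection each player contributes with a small probability, and a sample with exactly one contribution is answered by full contribution.

Finally we compare with the profiles of ABS. For $m=1$, call a profile \emph{flat} if everybody contributes at clean samples and uses one probability $\gamma\in(0,1)$ at all other samples.

\begin{proposition}[Flat profiles with $m=1<n$]\label{prop:flat}
Let $m=1$, $n\ge2$ and $b\ge3$.
\begin{enumerate}
\item A flat profile is sequentially rational for some beliefs, consistent or not, only if $r\ge N/(1+nb^{1/n})\ge b^{1-1/n}/2$.
\item No flat profile is part of a sequential equilibrium.
\end{enumerate}
\end{proposition}

The beliefs computed by ABS are those of a player who learns only \emph{whether} a defection occurred. Their argument applies to that coarser game, and so does the bound in part 1. For instance, with $n=5$ and $b=1000$ a flat profile needs $r>239$, while Theorem~\ref{thm:main} applies as soon as $r>5.47$.

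\section{Remarks}

Forgiveness does not require a return that grows with the number of groups. For $m=1$ and $n\ge3$ it asymptotically requires no more than cooperation itself. We have not determined the optimal limiting threshold when $m\ge2$, or when $m=1$ and $n=2$. In these cases our results place it between $2$ and $2eA$. The continua of equilibria use trembles that differ across samples, and the profiles in Theorem~\ref{thm:sharp} need not be monotone in the observed contribution. We have treated only groups of equal size, and we make no claim about flat profiles when $m>1$.

\section*{References}
\begin{enumerate}
\item Anwar, C. M. S., Bruno, J., Foucart, R., \& SenGupta, S. (2025). Efficient public good provision between and within groups. \emph{Games and Economic Behavior}, 150, 183--190. Numbering as in arXiv:2303.10514.
\item Anwar, C. M. S., Bruno, J., \& SenGupta, S. (2022). A group public goods game with position uncertainty. arXiv:2210.08328.
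\item Anwar, C. M. S., \& Georgalos, K. (2024). Position uncertainty in a sequential public goods game: An experiment. \emph{Experimental Economics}, 27, 820--853.
\item Gallice, A., \& Monz\'on, I. (2019). Co-operation in social dilemmas through position uncertainty. \emph{Economic Journal}, 129, 2137--2154.
\item Kreps, D. M., \& Wilson, R. (1982). Sequential equilibria. \emph{Econometrica}, 50, 863--894.
\item Kulpa, W. (1997). The Poincar\'e--Miranda theorem. \emph{American Mathematical Monthly}, 104, 545--550.
\item Nishihara, K. (1997). A resolution of $N$-person prisoners' dilemma. \emph{Economic Theory}, 10, 531--540.
\item Palfrey, T. R., \& Rosenthal, H. (1984). Participation and the provision of discrete public goods: A strategic analysis. \emph{Journal of Public Economics}, 24, 171--193.
\item Russo, L. (1981). On the critical percolation probabilities. \emph{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete}, 56, 229--237.
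\end{enumerate}

\section{Appendix: Proofs}

Put $M=mn\ge2$, $L=b-m\ge2$ and $\gamma^*=1-1/M$. The letter $h$ denotes the number of groups after a player's own, and primes denote derivatives in $\gamma$.

\medskip\noindent\textbf{Play after a defection.}
Under $\sigma^\gamma$, once a full sample has two or more defections, so do all later ones. Indeed, the group that sees it adds $n$ defections, and if $n=1$ at most one leaves the sample. We call this \emph{collapse}.

An \emph{episode} is the play that follows a first, lone defection in a Group $u\ge m$. Its \emph{step} $j\ge0$ is Group $u+1+j$. Write $j=km+a$ with $0\le a<m$, and call $a$ the \emph{stage}. A step is \emph{on probation} if its sample has exactly one defection.

A block of $m$ steps that begins on probation at stage $0$ can end in three ways. If all $M$ players contribute, the next sample is clean. If the only defection is a single one in the last group, probation restarts at stage $0$. Otherwise play collapses. The first two outcomes have probabilities
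\[
p=\gamma^M,\qquad s=n\gamma^{M-1}(1-\gamma).
\]
Hence the probabilities that step $j$ is on probation, that it sees a clean sample, and that a given member of it contributes are, respectively,
\[
z_j=s^k\gamma^{na},\qquad R_j=p\sum_{i=0}^{k-1}s^i,\qquad y_j=\gamma z_j+R_j .
\]
Since $s\le\gamma^{M-n}$, the sequence $z_j$ is nonincreasing.

\medskip\noindent\textbf{Beliefs.}
Fix $\lambda>0$. Let every prescribed pure action fail with probability $\varepsilon$, with two exceptions. At the clean sample of Group $m$ the probability is $\lambda\varepsilon$. If $n=1$, at the clean sample of position $t<m$ it is $\varepsilon^{m+1-t}$. Take limiting beliefs as $\varepsilon\to0$. For $n=1$ these agree with the amendment to \eqref{eq:profile}. For $n\ge2$ and $\lambda=1$ the trembles are equal.

To first order in $\varepsilon$, the episode started in Group $m$ has weight $\lambda$ and each later episode has weight $1$. A tremble before Group $m$ is of higher order if $n=1$, and makes all later groups defect if $n\ge2$. So episodes alone determine the belief at the sample $(m,M-1)$. Let $\Phi(\gamma,\lambda)$ be the gain at that sample.

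\begin{lemma}\label{lem:phi}
With $w_j=\lambda+L-1-j$,
\begin{equation}\label{eq:phi}
\Phi(\gamma,\lambda)=\frac{\sum_{j=0}^{L-1}w_jy_j'}{\sum_{j=0}^{L-1}w_jz_j},
\end{equation}
and $\Phi(\gamma,1)\to1$ as $\gamma\to0$. If $0<\gamma\le\gamma^*$, then $y_j'\ge z_j$ for all $j$, $\Phi(\gamma,\lambda)>1$, and $\Phi$ is strictly increasing in $\lambda$.
\end{lemma}

\begin{proof}
We express a sum of influences as a derivative, as in the formula of Russo (1981). In a given episode, let each player have her own probability of contributing on probation. Expected total contributions are affine in each of these probabilities. The partial derivative for a player at step $j$ is $z_j\phi_j$, where $\phi_j$ is her gain on probation. By the chain rule, $n\sum_jz_j\phi_j=n\sum_jy_j'$, with sums over the steps of the episode. The episodes that have a step $j$ have total weight $w_j$, which gives \eqref{eq:phi}.

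We have $y_0'=z_0=1$. For $j\ge1$, the polynomials $z_j$ and $y_j$ are divisible by $\gamma$ and $\gamma^2$ respectively. This gives the limit.

Now let $\gamma\le\gamma^*$. Then $\gamma s'/s=M-1/(1-\gamma)\ge0$, so $R_j'\ge0$, and
\begin{equation}\label{eq:ratio}
\frac{y_j'}{z_j}=1+nj-\frac k{1-\gamma}+\frac{R_j'}{z_j}.
\end{equation}
Within a block, this ratio rises by at least $n$ at each step. At $j=km$ with $k\ge1$ we have $R_j'-R_{j-1}'\ge p's^{k-1}$ and $z_j=s^k\le z_{j-1}$. The last term of \eqref{eq:ratio} therefore rises by at least $p'/s=m/(1-\gamma)$, and the ratio again rises by at least $n$.

Thus $\Phi$ is the mean, with weights $w_jz_j$, of a strictly increasing sequence that starts at $1$. Raising $\lambda$ by $\Delta$ multiplies the $j$th weight by $1+\Delta/w_j$. This factor is strictly increasing in $j$, so the mean rises strictly.
\end{proof}

A lone defection in a Group $u\ge m$ with $h$ groups after it reduces their expected contributions by $\ell(h)=n\sum_{j<h}(1-y_j)$. The gain at the full clean sample is therefore
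\[
\Gamma(\gamma)=1+\frac1L\sum_{h=0}^{L-1}\ell(h)=1+\frac nL\sum_{j=0}^{L-1}(L-1-j)(1-y_j)>1 .
\]

\begin{lemma}\label{lem:clean}
If $0<\gamma\le\gamma^*$, the gain at every clean sample is at least $1+(\Gamma(\gamma^*)-1)/A$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:phi}, $\Gamma(\gamma)\ge\Gamma(\gamma^*)$. In Group $m$ the gain is $1+\ell(L)\ge\Gamma(\gamma)$. Consider a defection in Group $t<m$. If $n\ge2$, all later groups defect, so the gain is $1+n(b-t)\ge\Gamma(\gamma)$.

If $n=1$, the player in position $m+1$ sees at least one defection, and defects with probability at least $1-\gamma\ge1/m$. After that, play has either collapsed or is on probation at stage $0$. The gain is thus at least $1+\ell(L-1)/m\ge1+(\Gamma(\gamma)-1)/m$.
\end{proof}

\begin{lemma}\label{lem:punish}
Let $0<\gamma_0\le\gamma^*$. For all $(\gamma,\lambda)$ near $(\gamma_0,1)$, the gain is below $\Phi(\gamma,\lambda)$ at every sample in the last line of \eqref{eq:profile}, other than those covered by the amendment.
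\end{lemma}

\begin{proof}
At a short sample of this kind, the next sample has at least two defections whatever the player does, and nobody contributes afterwards. The gain is $1$. It remains to treat full samples with at least two defections. In each case below the gain is either identically $1$ or continuous in $(\gamma,\lambda)$. So we may take $\gamma=\gamma_0$ and $\lambda=1$.

The full sample with exactly two defections has probability of order $\varepsilon$: Group $m+2$ can see it after one tremble in Group $m$. Let $U_a(h)$ be the expected contribution of $h$ consecutive groups, the first of which is on probation at stage $a$. It is strictly increasing in $h$.

\smallskip\noindent\emph{Case 1: $n\ge3$.} The other members of the group supply two defections, so the gain is $1$.

\smallskip\noindent\emph{Case 2: $n=2$, $m\ge2$.} The player's partner defects. Her action therefore matters only if the oldest sampled group contains two defections and the other sampled groups contain none. This requires further trembles after a collapse, so it has belief zero. The gain is $1$.

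\smallskip\noindent\emph{Case 3: $M=2$.} Here $\gamma\le1/2$. At $\gamma=1/2$ the rule at full samples is unchanged when $C$ and $D$ are exchanged. The rule is also monotone in the sample and in $\gamma$. Coupling the players' random choices then gives
\[
U_0(h)\le h\quad\text{if }(n,m)=(2,1),\qquad U_0(h)+U_1(h)\le h\quad\text{if }(n,m)=(1,2).
\]
Let $f(h)$ be the gain after two defections. If $(n,m)=(2,1)$, then $f=1+U_0$, and the gain on probation is $1+\gamma(2h-U_0)+(1-\gamma)U_0\ge f$. If $(n,m)=(1,2)$, then $f=1+U_1$, and the gain on probation is $f$ at stage $0$ and $1+h-U_0\ge f$ at stage $1$.

Let $c_j=1-z_j-R_j$ be the probability of collapse by step $j$. It is nondecreasing, and $c_0=0<c_1$. Position $m+1+i$ has weight $\sum_{j\le i}c_j$ after two defections and $\sum_{j\le i}z_j$ after one. As $c_j/z_j$ is nondecreasing, the ratio of these weights is nondecreasing in $i$, and it is not constant. Since $h=L-1-i$, the mean of $f$ is strictly smaller after two defections than after one. The latter mean is at most $\Phi$.

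\smallskip\noindent\emph{Case 4: $n=1$, $m\ge3$.} The player's action matters only if she sees exactly two defections and one of them is the oldest sampled action. Put $\kappa=(1-\gamma)/\gamma$. In an episode, exactly two defections are seen at step $j$ in just two situations.
\begin{itemize}
\item The stage of $j$ is not $0$, and step $j-1$ defected on probation. This has probability $(1-\gamma)z_{j-1}=\kappa z_j$. The oldest action is a defection only at stage $m-1$, and the gain is then $1+U_1(h)$.
\item The stage of $j\ge m$ is $0$, and step $j-2$ defected on probation. This has probability $(1-\gamma)z_{j-2}\ge\kappa z_j$. The defections are the two newest actions, so the gain is $1$.
\end{itemize}
Let $X$ be the sum of $z_jU_1(h)$ over all episodes and all their steps $j$ of stage $m-1$. Let $Z=\sum_{j<L}(L-j)z_j$. The gain after two defections is then at most $1+X/(Z-L)$. If $X=0$ we are done. Otherwise $L\ge m+1\ge4$, and $Z-L\ge(L-1)\gamma$ gives
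\begin{equation}\label{eq:Z}
\frac Z{Z-L}\le1+\frac4{3\gamma}<\sum_{i=1}^{m-1}\gamma^{-i}.
\end{equation}
For $m=3$ the last inequality says $\gamma^2+\gamma/3<1$, which holds as $\gamma\le2/3$. For $m\ge4$ the sum exceeds $1+2/\gamma$.

Next, $y_{j+1}\ge\gamma y_j$. This is clear within a block, and at the end of a block $R_{j+1}=y_j$. Hence $U_a(h)=\gamma^{-a}\sum_{i<h}y_{a+i}$ is nondecreasing in $a\le m-1$. Take a term $z_jU_1(h)$ of $X$ and $1\le i\le m-1$. Step $j-i$ of the same episode is on probation with probability $\gamma^{-i}z_j$, and its gain is then $1+U_{m-i}(h+i)\ge1+U_1(h)$. Every gain on probation is at least $1$, the gain at stage $m-1$ being $1+h-U_0(h)$. By \eqref{eq:Z},
\[
\Phi-1\ge\frac XZ\sum_{i=1}^{m-1}\gamma^{-i}>\frac X{Z-L}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:bounds}
If $b>3m+3$, then $\Phi(\gamma^*,1)-1$ and $\Gamma(\gamma^*)-1$ are both at least $n(b-3m-3)/(2e)$.
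\end{lemma}

\begin{proof}
Put $\theta=(1-1/M)^{M-1}\in(1/e,1/2]$. At $\gamma^*$ we have $s=\theta/m$, $s'=0$ and $p'=M\theta$. In particular
\[
\frac{2m}{1-s}\le\frac{4m^2}{2m-1}\le2m+2 .
\]
By \eqref{eq:ratio}, $y_j'-z_j\ge R_j'=M\theta\sum_{i=1}^ks^{i-1}$. Also $\sum_{im\le j<L}(L-j)\ge(L^2-2Lim)/2$ for every $i\ge1$. Therefore
\[
\sum_{j<L}(L-j)(y_j'-z_j)\ge\frac{M\theta}2\sum_{i\ge1}s^{i-1}(L^2-2Lim)
=\frac{M\theta L}{2(1-s)}\Big(L-\frac{2m}{1-s}\Big).
\]
The denominator of \eqref{eq:phi} is at most $Lm/(1-s)$, so $\Phi(\gamma^*,1)-1\ge n\theta(b-3m-2)/2$.

For $\Gamma$, let $\rho=p/(1-s)$ and $\nu=M-1$. Using $s\le\theta$ and four terms of the binomial expansion,
\[
\frac1\rho\ge\Big(1+\frac1\nu\Big)\Big[\Big(1+\frac1\nu\Big)^\nu-1\Big]
\ge\Big(1+\frac1\nu\Big)\Big(\frac53-\frac1\nu+\frac1{3\nu^2}\Big)\ge\frac53 .
\]
Since $R_j=\rho(1-s^k)$ and $\gamma z_j\le s^k$, we get $1-y_j\ge(1-\rho)(1-s^k)\ge\frac25(1-s^k)$. Thus
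\[
\Gamma(\gamma^*)-1\ge\frac{2n}5\Big(\frac{L-1}2-\frac m{1-s}\Big)\ge\frac n5(b-3m-3),
\]
and $5<2e$.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:main}.}
Set
\[
r^\sharp=\frac N{\min\{\Phi(\gamma^*,1),\ 1+(\Gamma(\gamma^*)-1)/A\}}<N .
\]
Lemma~\ref{lem:bounds} gives the stated bound on $r^\sharp$. Let $r^\sharp<r<N$. By Lemma~\ref{lem:phi} there is $\gamma_0\in(0,\gamma^*)$ with $\Phi(\gamma_0,1)=N/r$. By the same lemma, for small $\Delta>0$,
\[
\Phi(\gamma,1-\Delta)<N/r<\Phi(\gamma,1+\Delta)
\]
holds at $\gamma_0$, and hence on an open interval around $\gamma_0$. For each $\gamma$ in this interval, some $\lambda\in(1-\Delta,1+\Delta)$ gives $\Phi(\gamma,\lambda)=N/r$. Players who randomize are then indifferent.

Take $\Delta$ and the interval small enough for Lemmas~\ref{lem:clean} and~\ref{lem:punish} to apply. They show that the pure actions in \eqref{eq:profile} are optimal. The amended actions are optimal by construction, and the beliefs are consistent by construction. For $n\ge2$, the pair $(\gamma_0,1)$ uses equal trembles. \hfill$\square$

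\bigskip\noindent\textbf{Proof of Theorem~\ref{thm:sharp}.}
The claim for $r\le2$ follows from Proposition~\ref{prop:lower}. Theorem~\ref{thm:main} covers $6<r<N$ for large $b$. It remains to treat $r\in[2+\delta,6]$.

We use profiles in which Group 1 contributes and the sample $(1,k)$ is answered by $C$ with probability $x_k$. We require $x_0=0$, $x_n=1$ and $\eta\le x_{n-1}\le1-\eta$, for a small $\eta>0$ that does not depend on $b$. Pure actions fail with probability $\lambda\varepsilon$ in Group 1 and $\varepsilon$ elsewhere.

Group totals form a Markov chain with $K_{j+1}\sim\mathrm{Bin}(n,x_{K_j})$. The states $0$ and $n$ are absorbing. Let $v_k$ be the probability of absorption at $n$ from $k$, and put
\[
\pi_k=E[v_{Y_k+1}-v_{Y_k}],\qquad Y_k\sim\mathrm{Bin}(n-1,x_k).
\]
Whenever $x_k=1$ we have $\pi_k=\pi_n=1-v_{n-1}$.

\begin{lemma}\label{lem:long}
The gains are continuous in $x$. Divided by $N$, they equal $\pi_n+O(1/b)$ in Group 1 and $\tau_k\pi_k+O(1/b)$ at the sample $(1,k)$, where $\tau_n=1/2$ and
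\begin{enumerate}
\item if $\lambda\in[1,2]$, then $\tau_0=1/3$ and $\tau_k=1/2$ for $0<k<n$;
\item if $\lambda\ge b^2$, then $\tau_k=1$ for $0<k<n$.
\end{enumerate}
The constants depend only on $n$ and $\eta$. If $\pi_{n-1}\ge1/7$ and $b$ is large in terms of $n$ and $\eta$, the gain at $(1,n-1)$ is strictly increasing in $\lambda$.
\end{lemma}

\begin{proof}
From any state, the chain is absorbed in one step with probability at least $2^{1-n}$. Absorption is therefore geometrically fast, uniformly in $x$. The $h$ groups following a total of $k$ contribute $nhv_k+O(1)$ in expectation, so the gain at $(1,k)$, given $h$, is $nh\pi_k+O(1)$. In Group 1, $h=b-1$. At $(1,n)$, $h$ is uniform on $\{0,\dots,b-2\}$.

For $k<n$, let $P_j(k)=\Pr(K_j=k\mid K_0=n-1)$, and note that $P_1(k)\ge\eta^n$. The belief at $(1,k)$ gives $h$ a weight proportional to
\[
\lambda P_{b-2-h}(k)+\sum_{j<b-2-h}P_j(k).
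\]
This yields continuity. If $0<k<n$, then $P_j(k)$ decays geometrically and has a sum $c\ge\eta^n$. As a measure on $h$, the first term has mass $\lambda(c+O(1/b))$ and mean $b+O(1)$. The second has mass $cb+O(1)$ and mean $b/2+O(1)$. This gives $\tau_k$ in both cases.

The mean gains under these two measures differ by $N\pi_k/2+O(1)$, and raising $\lambda$ shifts weight to the first. This gives the last claim. Finally, $P_j(0)$ converges geometrically to $1-v_{n-1}\ge\eta^n$. For $\lambda\in[1,2]$ the weight at $(1,0)$ is thus $(1-v_{n-1})(b-h)+O(1)$, and $h$ has mean $b/3+O(1)$.
\end{proof}

\noindent\emph{Step 1: returns from just below $3$ up to $6$.}
Let $\lambda\ge b^2$, $x_1=0$ and $x_{n-1}=\gamma$. For $2\le k\le n-2$, put $x_k=0$ if $n=4$ and $x_k=1$ if $n\ge5$. We claim that some $\hat\gamma\in(0,1)$ satisfies
\begin{equation}\label{eq:hat}
\pi_{n-1}(\hat\gamma)>\tfrac13,\qquad\inf_{0<\gamma\le\hat\gamma}\pi_n(\gamma)>\tfrac23 .
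\end{equation}
For $n\in\{3,4\}$, write $v=v_{n-1}$. Then
\[
v=\frac{\gamma^n}{\gamma^n+\Pr(\mathrm{Bin}(n,\gamma)\le n-2)},\qquad
\pi_{n-1}=\gamma^{n-1}(1-v)+(n-1)\gamma^{n-2}(1-\gamma)v,
\]
and $v$ increases with $\gamma$. For $n=3$, the choice $\hat\gamma=4/7$ gives $v=64/199$ and $\pi_2=528/1393$. For $n=4$, the choice $\hat\gamma=2/3$ gives $v=16/49$ and $\pi_3=152/441$. Both satisfy \eqref{eq:hat}.

For $n\ge5$, take $\hat\gamma=1/n$ and put $\theta=(1-1/n)^{n-1}$. For $\gamma\le\hat\gamma$ we have $\pi_n\ge\Pr(\mathrm{Bin}(n,\gamma)\le1)\ge(2-1/n)\theta$. At $\hat\gamma$,
\[
\pi_{n-1}\ge\Pr(Y_{n-1}=1)-\Pr(Y_{n-1}=n-2)=\theta-\frac{(n-1)^2}{n^{n-1}}.
\]
For $n=5$ these two bounds are $2304/3125$ and $240/625$. For $n\ge6$ they exceed $11/(6e)>2/3$ and $1/e-6^{-3}>1/3$. This proves \eqref{eq:hat}.

Choose $r_1\in(2,3)$ so that \eqref{eq:hat} still holds with $1/r_1$ and $2/r_1$ on the right. Since $v_1=v_0=0$, we have $\pi_{n-1}\to0$ as $\gamma\to0$. So we can choose a small $\eta$ with $\pi_{n-1}(\eta)<1/6$.

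For large $b$ and every $r\in[r_1,6]$, Lemma~\ref{lem:long} and the intermediate value theorem give $\gamma\in(\eta,\hat\gamma)$ at which the gain at $(1,n-1)$ equals $N/r$. Wherever $C$ is prescribed, the gain is at least $N(\pi_n/2-O(1/b))>N/r$. Wherever $D$ is prescribed, the gain is $1$, because $x_1=x_0=0$. The profile is an equilibrium.

\medskip\noindent\emph{Step 2: returns in $[2+\delta,r_1]$.}
Let $\lambda\in[1,2]$ and $x_1=1$, so that $v_1=1$. Define $\bar\gamma$ by $(1-\bar\gamma)^{n-1}=2/3$. Then $\bar\gamma<1/n$. Choose $\eta\in(0,\bar\gamma)$ with $2(1-\eta)^{n-1}-1>2/(2+\delta)$, and let $(x_2,\dots,x_{n-1})$ range over the box $[\eta,\bar\gamma]^{n-2}$.

For $2\le k\le n-1$, the probability $\Pr(Y_k=y)$ is nonincreasing in $y$, because $x_k<1/n$. Using $v_0=0$, $v_1=1$ and $0\le v_y\le1$, we obtain
\begin{equation}\label{eq:pi}
2(1-x_k)^{n-1}-1\le\pi_k=\sum_{y=1}^nv_y\big[\Pr(Y_k=y-1)-\Pr(Y_k=y)\big]\le(1-x_k)^{n-1}.
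\end{equation}
By Lemma~\ref{lem:long}, for large $b$ the gain at $(1,k)$ is above $N/r$ on the face $x_k=\eta$ and below $N/r$ on the face $x_k=\bar\gamma$.

The Poincar\'e--Miranda theorem (see Kulpa, 1997) states that a continuous map from a box in $\mathbb R^d$ to $\mathbb R^d$ has a zero if, for every $k$, its $k$th coordinate is nonnegative on one $k$th face and nonpositive on the opposite face. Hence some point of the box makes players indifferent at all samples $(1,k)$ with $2\le k\le n-1$.

We check the other samples at that point. At $(1,0)$ we have $\pi_0=1$, so the gain is $N(1/3+O(1/b))<N/r$. For the rest, write $\gamma=x_{n-1}$ and $Y=Y_{n-1}$. Then $v_{n-1}=E[v_{Y+1}]-(1-\gamma)\pi_{n-1}$, and $1-v_2\ge(1-x_2)^n\ge(2/3)^{3/2}$. With \eqref{eq:pi}, this gives
\begin{align*}
\pi_n-\pi_{n-1}&=1-E[v_{Y+1}]-\gamma\pi_{n-1}\\
&\ge\Pr(Y=1)(1-v_2)-\gamma(1-\gamma)^{n-1}\\
&\ge\gamma(1-\gamma)^{n-2}\big[(n-1)(2/3)^{3/2}-1\big]\ge\eta/20 .
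\end{align*}
For large $b$, the gains in Group 1 and at $(1,1)$ and $(1,n)$ therefore exceed the gain at $(1,n-1)$, which is $N/r$. The profile is an equilibrium.

\medskip\noindent\emph{Step 3: multiplicity.}
In each step, one lower bound on $b$ works for all $r$ and $\lambda$ in the stated ranges. We thus obtain a forgiving equilibrium for every $\lambda$ in an interval. Indifference at $(1,n-1)$ and $r\le6$ force $\pi_{n-1}\ge1/7$ for large $b$. By the last claim of Lemma~\ref{lem:long}, distinct values of $\lambda$ give distinct profiles. \hfill$\square$

\bigskip\noindent\textbf{Proof of Proposition~\ref{prop:flat}.}
Put $q=1-\gamma^n$. A member of Group $t$ who sees a defection affects later play only if her $n-1$ partners contribute. If she then defects, Group $t+1+l$ sees a defection with probability $q^l$. As in Lemma 1 of ABS, her gain is
\[
\phi_t=1+n(1-\gamma)\gamma^{n-1}\sum_{l=0}^{b-t-1}q^l\le1+n\min\{b\gamma^{n-1},1/\gamma\}\le1+nb^{1/n}.
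\]
Indifference requires an average of the $\phi_t$ to equal $N/r$. This proves part 1.

For part 2, fix a player and any sequence of completely mixed profiles, symmetric or not, that converges to the flat profile. Let $\alpha_\nu$ and $\beta_\nu$ be the sums of the other players' probabilities of defecting at $(0,0)$ and at $(1,n)$. Along a subsequence, $(\alpha_\nu,\beta_\nu)/(\alpha_\nu+\beta_\nu)\to(\alpha,\beta)$. Histories with two defections at clean samples have probability $O((\alpha_\nu+\beta_\nu)^2)$. Put
\[
f_2=\alpha,\qquad f_t=\beta\quad(3\le t\le b),\qquad d_t=\sum_{u=2}^{t-1}f_uq^{t-1-u}.
\]
Since the assignment to groups is uniform, $f_t$ is the first-order weight of a first defection in Group $t-1$, and $d_t$ is that of Group $t-1$ having seen a defection. Position $t$ therefore has first-order weight
\[
(1-\gamma)^nd_t\ \text{ at }(1,0),\qquad f_t+n\gamma^{n-1}(1-\gamma)d_t\ \text{ at }(1,n-1).
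\]
If all $d_t$ vanish, then $b=3$ and $\alpha=0$. At $(1,n-1)$ the player is then sure to be in the last group, and strictly prefers $D$.

Otherwise let $F_t=\sum_{u\le t}f_u$. This equals $\alpha+(t-2)\beta$ for $t\ge2$ and $0$ for $t<2$. Hence $F_{t-j}F_b\le F_{b-j}F_t$ for $j\ge1$ and $t\le b$. Since $\sum_{u\le t}d_u=\sum_{j\ge1}q^{j-1}F_{t-j}$, it follows that
\[
\frac{\sum_{u\le t}d_u}{\sum_{u\le b}d_u}\le\frac{F_t}{F_b}.
\]
The inequality is strict at the first $t$ with $F_t>0$, where the left side is zero. As $\phi_t$ is strictly decreasing, its mean is strictly smaller under the weights $d$ than under the weights $f$. The gain at $(1,0)$ is thus strictly smaller than the gain at $(1,n-1)$, and the player cannot be indifferent at both. \hfill$\square$

\end{document}
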